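\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bo}{\mathbf{0}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Continuation and Parity Theorems\\
for Eigenpairs of Nonnegative Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
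In this paper, we give a short proof of the theorems of Kuo, Lin and Liu on
the linear homotopy from a positive rank-1 tensor to a nonnegative tensor.
After division by one scalar, the solution set of the homotopy is a level set
of a map that does not depend on the starting tensor. The solution curve is
then shown to be smooth and to converge to a nonnegative eigenpair, for almost
every positive starting vector in the Z-case and for every one in the H-case.
Convergence does not require isolated eigenpairs, as those authors conjectured
for the Z-case. Counting the ends of the same level set gives their degree
formula for irreducible nonnegative tensors. It also shows that the positive
Z-eigenpairs of such a tensor, if isolated, are odd in number when counted
with multiplicity.
\end{abstract}

\section{Introduction}

A real tensor of order $m$ and dimension $n$ is an array
$\A=[\A_{i_1,\ldots,i_m}]$ whose indices run from $1$ to $n$. Its Z- and
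H-eigenpairs \cite{Lim,Qi} are two generalizations of the eigenpairs of a
matrix. A nonnegative tensor has a nonnegative eigenpair of each kind
\cite{CPZ08,CPZ13}, and these are the eigenpairs needed in applications such
as multilinear PageRank \cite{GLY}.

For Z-eigenpairs, Kuo, Lin and Liu \cite{KLL} joined a generic positive tensor
$\bc\circ\cdots\circ\bc$ to $\A\geqslant0$ by a line segment. They proved that
the positive eigenpair of the starting tensor continues along a smooth curve,
that the accumulation points at the far end are nonnegative Z-eigenpairs of
$\A$, and that the curve converges if one of these is isolated
\cite[Theorems 3.2, 3.4 and 3.5]{KLL}. They conjectured that the last
condition can be dropped. For irreducible $\A$, they computed the degree of
the eigenpair system and deduced that the positive Z-eigenpairs, if isolated,
have odd total multiplicity \cite[Theorem 3.7 and Corollary 3.8]{KLL}. Bucci
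and Poloni \cite{BP} later studied a related curve for multilinear PageRank
under a rank assumption.

For H-eigenpairs, Chen, Han, Yin and Zhou \cite{CHYZ} proved that such a
homotopy converges when $\A$ is irreducible. In
\cite[Theorems 3.10--3.12]{KLL}, convergence is proved when an accumulation
point is isolated, and in particular when $\A$ is weakly irreducible.

Our proof starts from one observation. In the Z-case the homotopy equation is
\[
(1-t)(\bc^\top\bx)^{m-1}\bc+t\A\bx^{m-1}=\lambda\bx,\qquad \|\bx\|=1.
\]
Dividing by the coefficient of $\bc$ and renaming the two scalar unknowns, we
obtain
\begin{equation}\label{eq:idea}
\mu\bx-\sigma\A\bx^{m-1}=\bc,\qquad \|\bx\|=1.
\end{equation}
The left side does not contain $\bc$, so the solutions form a smooth level set
for almost every $\bc$. At $\sigma=0$, the equation just writes $\bc$ in polar
coordinates. For large $\sigma$, it is the eigenvalue equation of $\A$
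perturbed by the small constant $\bc/\sigma$, and degree and multiplicity are
computed by counting the solutions of exactly such a perturbation. For
$m,n\geqslant2$ and $\A\geqslant0$, we prove the following.

\begin{itemize}
\item For \textit{nonnegative Z-eigenpairs}:
\begin{itemize}
\item[1.] For almost every $\bc>0$, the solution curve is smooth, has finite
length and converges to a nonnegative Z-eigenpair of $\A$ (see
Theorem~\ref{thm:Z}). This includes the conjecture stated after
\cite[Theorem 3.5]{KLL}.
\item[2.] If $\A$ is irreducible, the eigenpair system has degree $(-1)^{n-1}$
on the positive orthant (see Theorem~\ref{thm:deg}). If its nonnegative
solutions are also isolated, their total multiplicity is odd (see
Corollary~\ref{cor:odd}).
\end{itemize}
\item For \textit{nonnegative H-eigenpairs}: for every positive rank-1
starting tensor, the nonnegative solutions with $t\in[0,1)$ form one smooth
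curve parameterized by $t$. It has finite length and converges to a
nonnegative H-eigenpair of $\A$ (see Theorem~\ref{thm:H}). If $\A$ is weakly
irreducible, the limit is its only positive H-eigenpair with a unit
eigenvector (see Corollary~\ref{cor:weak}).
\end{itemize}

The techniques applied to \eqref{eq:idea} are classical. Following a regular
level set to a solution is the method of Kellogg, Li and Yorke \cite{KLY}.
Keeping the residual on a fixed ray, as \eqref{eq:idea} does, is the global
Newton method of Branin \cite{Branin} and Smale \cite{Smale}. Counting the
ends of oriented arcs is the basic argument of \cite[\S5]{Milnor}; see also
\cite{AG}. Bounding the length of an algebraic curve by its intersections with
hyperplanes is the Cauchy--Crofton argument \cite{YC}, and convergence of
algebraic paths to nonisolated solutions is familiar in numerical algebraic
geometry \cite{SW}. Our contribution is the reduction of the homotopy of
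\cite{KLL} to \eqref{eq:idea} and the short proof that results.

Section 2 contains the definitions and the textbook theorems that we use.
The proofs are in Section 3. Section 4 compares them with other proofs, and
Section 5 concludes.

\section{Preliminaries}

Throughout, $m,n\geqslant2$, and $\A$ belongs to the set
$\R^{[m,n]}_{\geqslant0}$ of nonnegative tensors of order $m$ and dimension
$n$. Inequalities are entrywise, $\|\cdot\|$ is the Euclidean norm,
$\bx^{[p]}=(x_1^p,\ldots,x_n^p)^\top$, and $D$ denotes the Jacobian matrix.
We write $f(\bx)=\A\bx^{m-1}$, that is,
\[
f_i(\bx)=\sum_{i_2,\ldots,i_m=1}^n\A_{i,i_2,\ldots,i_m}x_{i_2}\cdots x_{i_m}.
\]

\subsection{Eigenpairs and irreducibility}

\begin{Definition}
A real solution $(\bx,\lambda)$ of
\[
F(\bx,\lambda)\equiv
\begin{pmatrix}f(\bx)-\lambda\bx^{[p]}\\ \bx^\top\bx-1\end{pmatrix}=\bo
\]
is a \emph{Z-eigenpair} of $\A$ when $p=1$, and an \emph{H-eigenpair} when
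$p=m-1$.
\end{Definition}

Thus H-eigenvectors are also normalized. We add a subscript Z or H to a map
when $p$ has the corresponding value; statements without a subscript hold for
both values.

\begin{Definition}
The tensor $\A$ is \emph{irreducible} if, for each nonempty proper subset $I$
of $\{1,\ldots,n\}$, there is an entry $\A_{i,i_2,\ldots,i_m}>0$ with $i\in I$
and all of $i_2,\ldots,i_m$ outside $I$. It is \emph{weakly irreducible} if
this holds with ``all'' replaced by ``at least one''.
\end{Definition}

\subsection{Basic theorems}

A solution of a square system is \emph{nondegenerate} if the Jacobian matrix
is invertible there.

\begin{Theorem}[Sard, see {\cite[\S\S2--3]{Milnor}}]\label{thm:sard}
Let $\varphi$ be a smooth map from a manifold to $\R^k$. Almost every
$\bq\in\R^k$ is a regular value of $\varphi$, that is, the derivative of
$\varphi$ is onto at each point of $\varphi^{-1}(\bq)$.
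\end{Theorem}

\begin{Theorem}[See {\cite[Appendix]{Milnor}}]\label{thm:one}
A connected smooth $1$-manifold, possibly with boundary, is diffeomorphic to a
circle or to one of the intervals $(0,1)$, $[0,1)$, $[0,1]$.
\end{Theorem}

\begin{Theorem}[B\'ezout, see {\cite[\S11.5]{BCR}}]\label{thm:bez}
A system of $k$ polynomial equations of degrees at most $d_1,\ldots,d_k$ has
at most $d_1\cdots d_k$ nondegenerate solutions in $\R^k$.
\end{Theorem}

To state the counting results, we need the usual definition of degree
\cite{Keller}.

\begin{Definition}\label{def:deg}
Let $\Omega\subset\R^{n+1}$ be bounded and open, with
$\bo\notin F(\partial\Omega)$. Then
\[
\deg(F,\Omega,\bo)=\sum_{\bu\in\Omega,\ F(\bu)=\bq}\Sgn\det DF(\bu),
\]
where $\bq$ is any regular value of $F|_\Omega$ with
$\|\bq\|<\min_{\partial\Omega}\|F\|$. The degree on $\R^{n+1}_{>0}$ means the
degree on $(0,R)^{n+1}$ for all large $R$.
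\end{Definition}

Multiplicity is not defined in \cite{KLL}, so we treat both natural meanings.
A zero $\bu$ of $F$ that is isolated in $\R^{n+1}$ has the \emph{topological
multiplicity} $|\deg(F,B,\bo)|$, where $B$ is a small ball about $\bu$. A zero
that is isolated in $\mathbb{C}^{n+1}$ has an \emph{algebraic multiplicity},
the dimension of its local algebra. Both equal $1$ at a nondegenerate zero.
Algebraic multiplicity is conserved under perturbation: given a sufficiently
small complex ball about $\bu$, for all sufficiently small $\bq$ the
multiplicities of the zeros of $F-\bq$ in the ball add up to that of $\bu$
(see \cite[\S5]{AGV} and \cite{DLZ}).

\subsection{The linear homotopy}

Let $\A_0=\bc\circ\bc_2\circ\cdots\circ\bc_m$ be the outer product of $m$
positive vectors. Then $\A_0\bx^{m-1}=g(\bx)\bc$, where
$g(\bx)=\prod_{k=2}^m\bc_k^\top\bx$ is positive for every nonzero
$\bx\geqslant0$. The homotopy of \cite{KLL} is the eigenpair system of
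$\A(t)=(1-t)\A_0+t\A$:
\begin{equation}\label{eq:H}
H(\bx,\lambda,t)\equiv
\begin{pmatrix}(1-t)g(\bx)\bc+tf(\bx)-\lambda\bx^{[p]}\\
\bx^\top\bx-1\end{pmatrix}=\bo .
\end{equation}
We compare it with the system
\begin{equation}\label{eq:G}
G(\bx,\mu,\sigma)\equiv
\begin{pmatrix}\bc+\sigma f(\bx)-\mu\bx^{[p]}\\
\bx^\top\bx-1\end{pmatrix}=\bo .
\end{equation}
Let $S$ be the solution set of \eqref{eq:H} in
$\R^{n+1}_{\geqslant0}\times[0,1)$, let $C$ be the solution set of
\eqref{eq:G} in $\R^{n+2}_{\geqslant0}$, and put $J=\det D_{\bx,\mu}G$.

On $C$ we have $\mu\bx^{[p]}\geqslant\bc>0$, so $\bx>0$ and $\mu>0$. Moreover,
$\lambda=\|\A(t)\bx^{m-1}\|/\|\bx^{[p]}\|$ on $S$ and
$\mu=\|\bc+\sigma f(\bx)\|/\|\bx^{[p]}\|$ on $C$. Since $\|\bx\|=1$, the set
$S$ is bounded and each set $C_r=C\cap\{\sigma\leqslant r\}$ is compact.

\section{Analysis of the Continuation Methods}

We begin with two lemmas that serve both kinds of eigenpairs.

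\begin{Lemma}\label{lem:scale}
{\rm(i)} Put $\kappa=(1-t)g(\bx)$. The change of variables
$\Theta(\bx,\lambda,t)=(\bx,\lambda/\kappa,t/\kappa)$ is a diffeomorphism
between open subsets of $\R^{n+2}$ that carries $S$ onto $C$. The matrices
$DH$ and $DG$ have the same rank at corresponding points of $S$ and $C$.

{\rm(ii)} The set $C$ has exactly one point with $\sigma=0$, and there
$\Sgn J=(-1)^{n-1}$.
\end{Lemma}

\begin{proof}
(i) The map $\Theta$ sends $\{g>0,\ t<1\}$ onto $\{g>0,\ 1+\sigma g>0\}$. Its
inverse is $(\bx,\mu,\sigma)\mapsto(\bx,\kappa\mu,\kappa\sigma)$ with
$\kappa=g/(1+\sigma g)$. Both claims follow from $\kappa>0$ and
$H=\diag(\kappa I_n,1)\,(G\circ\Theta)$.

(ii) The equations $\mu\bx^{[p]}=\bc$ and $\|\bx\|=1$ give
$\bx=\bc^{[1/p]}/\|\bc^{[1/p]}\|$ and $\mu=\|\bc^{[1/p]}\|^p$. With
$E=p\mu\diag(x_1^{p-1},\ldots,x_n^{p-1})$, the Schur complement formula gives
\[
J=\det\begin{bmatrix}-E&-\bx^{[p]}\\ 2\bx^\top&0\end{bmatrix}
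=-\frac{2}{p\mu}\det(-E).\qedhere
\]
\end{proof}

Hence $S$ has exactly one point $\bw_0$ with $t=0$. We call the connected
component of $S$ containing $\bw_0$ the \emph{solution curve}.

\begin{Lemma}\label{lem:curve}
Suppose that $DH$ has rank $n+1$ on $S$, or equivalently that $DG$ has rank
$n+1$ on $C$. Then $S$ and $C$ are smooth $1$-manifolds whose only boundary
points are $\bw_0$ and $\Theta(\bw_0)$, respectively. The solution curve is a
half-open arc of finite length. If $\bw(s)$, $s\in[0,s_{\max})$, is its
parameterization by arc length, then
\[
\lim_{s\to s_{\max}^-}\bw(s)=(\bx_*,\lambda_*,1),
\]
where $(\bx_*,\lambda_*)$ is a nonnegative zero of $F$.
\end{Lemma}

\begin{proof}
The first claim is the implicit function theorem: $\bx>0$ and $\mu>0$ on $C$,
and $J\neq0$ at the point with $\sigma=0$. By Theorem~\ref{thm:one}, the
solution curve is a half-open arc. Parameterize it by arc length, with
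$s_{\max}\leqslant\infty$, and choose $R$ with $S\subset[0,R]^{n+2}$.

Fix a coordinate $w_i$. The kernel of $DH$ at $\bw(s)$ is spanned by
$\dot\bw(s)$. So if $w_i(s)=a$ and $\dot w_i(s)\ne0$, then $\bw(s)$ is a
nondegenerate solution of the square system $H=\bo$, $w_i=a$. By
Theorem~\ref{thm:bez}, each $a$ admits at most $N=2m^n$ such parameters $s$.
Thus $w_i$ maps the maximal intervals on which $\dot w_i\neq0$ monotonically
onto subintervals of $[0,R]$ that cover no point more than $N$ times. It
follows that
\[
s_{\max}\leqslant\sum_{i=1}^{n+2}\int_0^{s_{\max}}|\dot w_i|\,ds
\leqslant(n+2)NR .
\]
Therefore $\bw(s)$ converges to a nonnegative zero $(\bx_*,\lambda_*,t_*)$ of
$H$. If $t_*<1$, this limit lies in $S$, and hence on the solution curve,
because components are closed. The curve would then be compact, which a
half-open arc is not. So $t_*=1$.
\end{proof}

\subsection{The Z-eigenpairs of nonnegative tensors}

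Here $p=1$. The choice made in \cite{KLL} is $\bc_2=\cdots=\bc_m=\bc$, for
which $\bw_0=(\bc/\|\bc\|,\|\bc\|^m,0)$.

\begin{Theorem}\label{thm:Z}
Let $\A\in\R^{[m,n]}_{\geqslant0}$. For almost every $\bc\in\R^n_{>0}$, the
following holds for all positive $\bc_2,\ldots,\bc_m$, and in particular for
$\A_0=\bc\circ\cdots\circ\bc$. The point $\bo$ is a regular value of
$H_{\rm Z}$ on $\R^{n+1}_{>0}\times[0,1)$. The solution curve stays in this
set, is smooth, has finite length, and converges to $(\bx_*,\lambda_*,1)$,
where $(\bx_*,\lambda_*)$ is a nonnegative Z-eigenpair of $\A$.
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:sard}, almost every $\bc$ is a regular value of
\[
\varphi:\{\|\bx\|=1\}\times\R^2\to\R^n,\qquad
\varphi(\bx,\mu,\sigma)=\mu\bx-\sigma f(\bx).
\]
Take such a $\bc>0$. At a point of $C$, the last row of $DG$ is nonzero and
its kernel is the tangent space to the domain of $\varphi$. On that space the
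other rows act as $-D\varphi$, which is onto. So $DG$ has rank $n+1$, and
Lemma~\ref{lem:curve} applies.
\end{proof}

Keep such a $\bc$ fixed. For $r>0$, put
\[
\bq_r=(-\bc/r,\,0),\qquad
U_r=\{\bu\in\R^{n+1}_{\geqslant0}\mid F_{\rm Z}(\bu)=\bq_r\}.
\]
The identity
\begin{equation}\label{eq:slice}
G(\bx,r\lambda,r)=\diag(rI_n,1)\,\bigl(F_{\rm Z}(\bx,\lambda)-\bq_r\bigr)
\end{equation}
identifies $U_r$ with $C\cap\{\sigma=r\}$, and shows that
$J=r^{n-1}\det DF_{\rm Z}$ at corresponding points. In particular,
$U_r\subset\R^{n+1}_{>0}$.

\begin{Lemma}\label{lem:count}
For almost every $r>0$, the set $U_r$ consists of an odd number of
nondegenerate solutions, and
$\sum_{\bu\in U_r}\Sgn\det DF_{\rm Z}(\bu)=(-1)^{n-1}$.
\end{Lemma}

\begin{proof}
Define $\bv$ on $C$ by
$\bv^\top\by=\det\left[\begin{smallmatrix}DG\\ \by^\top\end{smallmatrix}\right]$
for all $\by\in\R^{n+2}$. This is a continuous, nowhere zero tangent field,
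and its $\sigma$-component is $J$. By Theorem~\ref{thm:sard}, almost every
$r>0$ is a regular value of the function $\sigma$ on $C$. Then $J\neq0$ where
$\sigma=r$, and $C_r$ is a compact $1$-manifold whose boundary consists of its
points with $\sigma=0$ or $\sigma=r$.

By Theorem~\ref{thm:one}, $C_r$ is a finite disjoint union of circles and
closed arcs. The arcs have an even number of ends, and exactly one end has
$\sigma=0$. So $U_r$ has an odd number of points. On each arc, $\bv$ points
inward at one end and outward at the other. At $\sigma=r$ it points outward
exactly when $J>0$, and at $\sigma=0$ exactly when $J<0$. Hence the sum of
$\Sgn J$ over the ends with $\sigma=r$ equals $\Sgn J$ at $\sigma=0$, which is
$(-1)^{n-1}$ by Lemma~\ref{lem:scale}.
\end{proof}

\begin{Theorem}\label{thm:deg}
If $\A\in\R^{[m,n]}_{\geqslant0}$ is irreducible, then its nonnegative
Z-eigenpairs are positive, and
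$\deg(F_{\rm Z},\R^{n+1}_{>0},\bo)=(-1)^{n-1}$.
\end{Theorem}

\begin{proof}
Let $(\bx,\lambda)\geqslant0$ be a Z-eigenpair. If $I=\{i\mid x_i=0\}$ were
nonempty, irreducibility would give $i\in I$ with $f_i(\bx)>0=\lambda x_i$.
So $\bx>0$, and $\lambda>0$ because $\A\neq0$.

Let $\Omega=(0,R)^{n+1}$ with $R>1+\max_{\|\bx\|=1}\|f(\bx)\|$. This box
contains every nonnegative zero of $F_{\rm Z}$, and it contains $U_r$ for
$r\geqslant\|\bc\|$. Take $\bq=\bq_r$ in Definition~\ref{def:deg}, with $r$
large and as in Lemma~\ref{lem:count}.
\end{proof}

\begin{Corollary}\label{cor:odd}
Let $\A\in\R^{[m,n]}_{\geqslant0}$ be irreducible. If the nonnegative zeros of
$F_{\rm Z}$ are isolated in $\R^{n+1}$, then the number of positive
Z-eigenpairs, counted with topological multiplicity, is odd. If they are
isolated in $\mathbb{C}^{n+1}$, the same holds with algebraic multiplicity.
If they are nondegenerate, the number of distinct positive Z-eigenpairs is
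odd.
\end{Corollary}

\begin{proof}
The nonnegative zeros form a compact discrete set
$\{\bu_1,\ldots,\bu_\ell\}\subset\Omega$. Choose small disjoint open balls
$B_j\subset\Omega$ about them. On $\overline\Omega\setminus\bigcup_jB_j$,
$\|F_{\rm Z}\|$ has a positive minimum. So for large $r$ as in
Lemma~\ref{lem:count} we have $U_r\subset\bigcup_jB_j$, and the numbers
$N_j=\#(U_r\cap B_j)$ have an odd sum. It suffices to show that the
multiplicity of $\bu_j$ is congruent to $N_j$ modulo $2$.

For the topological multiplicity, this holds because
$\deg(F_{\rm Z},B_j,\bo)$ is a sum of $N_j$ signs. The algebraic multiplicity
counts the zeros of the real polynomial map $F_{\rm Z}-\bq_r$ in the complex
ball with the same center and radius as $B_j$. Its $N_j$ real zeros are
simple, and the others form conjugate pairs of equal multiplicity.
\end{proof}

\subsection{The H-eigenpairs of nonnegative tensors}

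Now $p=m-1$, and the hypothesis of Lemma~\ref{lem:curve} holds for every
$\bc>0$.

\begin{Theorem}\label{thm:H}
Let $\A\in\R^{[m,n]}_{\geqslant0}$, and let $\A_0$ be any positive rank-1
tensor. Then $S=\{(\bx(t),\lambda(t),t)\mid t\in[0,1)\}$ for smooth positive
functions $\bx(t)$ and $\lambda(t)$. This curve has finite length, and
$(\bx(t),\lambda(t))$ converges to a nonnegative H-eigenpair
$(\bx_*,\lambda_*)$ of $\A$ as $t\to1^-$.
\end{Theorem}

\begin{proof}
We claim that $D_{\bx,\lambda}H_{\rm H}$ is invertible on $S$. There the
matrix $M=D_\bx(\A(t)\bx^{m-1}-\lambda\bx^{[m-1]})$ has positive off-diagonal
entries, and $M\bx=\bo$ by Euler's identity for homogeneous functions. A
kernel vector $(\by,\eta)$ satisfies $M\by=\eta\bx^{[m-1]}$ and
$\bx^\top\by=0$. After a change of sign, $\eta\leqslant0$. Choose $i$
minimizing $y_i/x_i$, and put $\bz=\by-(y_i/x_i)\bx$. Then $\bz\geqslant0$,
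$z_i=0$ and
\[
\sum_{j\neq i}M_{ij}z_j=(M\by)_i=\eta x_i^{m-1}\leqslant0 .
\]
Hence $\bz=\bo$ and $\eta=0$. Now $\bx^\top\by=0$ gives $\by=\bo$, proving the
claim.

So Lemma~\ref{lem:curve} applies, and $t$ is a local coordinate everywhere on
$S$. Along the solution curve $\dot t\neq0$, so $t$ maps this curve
diffeomorphically onto $[0,1)$. Finally, $t$ attains a minimum on each
component of $S$, because $S\cap\{t\leqslant T\}$ is compact for $T<1$. A
local coordinate can have a minimum only at a boundary point. Thus every
component contains $\bw_0$, and $S$ is the solution curve.
\end{proof}

Weak irreducibility is not needed for convergence, but it identifies the
limit. For completeness we include the standard arguments from nonlinear
Perron--Frobenius theory \cite{FGH,GG}.

\begin{Corollary}\label{cor:weak}
If $\A\in\R^{[m,n]}_{\geqslant0}$ is weakly irreducible, then the limit
$(\bx_*,\lambda_*)$ in Theorem~\ref{thm:H} is the unique positive zero of
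$F_{\rm H}$. In particular, it is an isolated real zero.
\end{Corollary}

\begin{proof}
Put $\by=\bx(t)/\min_jx_j(t)$, and let $t\to1^-$ along a sequence on which
each $y_j$ converges in $[1,\infty]$. The set $I$ of indices with a finite
limit is nonempty. If it were proper, there would be an entry
$a=\A_{i,i_2,\ldots,i_m}>0$ with $i\in I$ and some $i_k\notin I$. This
contradicts $t\,a\,y_{i_k}\leqslant tf_i(\by)\leqslant\lambda(t)y_i^{m-1}$.
So $\bx_*=\lim\by/\|\by\|>0$, and $\lambda_*>0$ because $\A\neq0$.

Let $(\bx,\lambda)$ and $(\bx',\lambda')$ be positive H-eigenpairs with
$\lambda\leqslant\lambda'$. Choose $\alpha>0$ so that
$\alpha\bx'\leqslant\bx$, with equality on a nonempty set of indices. If that
set were proper, weak irreducibility would give an index $i$ in it with
$\lambda'x_i^{m-1}=f_i(\alpha\bx')<f_i(\bx)=\lambda x_i^{m-1}$, which is
impossible. Hence $\alpha\bx'=\bx$, and the two pairs coincide.
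\end{proof}

\section{Comparison to other proofs}

The proof above differs from that of \cite{KLL} at four points.

\begin{itemize}
\item \textit{Smoothness.} In \cite{KLL}, the homotopy is differentiated with
respect to the starting vector in order to apply the parameterized Sard
theorem. Here that vector is a value of the fixed map $\varphi$, and the
ordinary Sard theorem applies directly.

\item \textit{The starting point.} In \cite{KLL}, the eigenpairs of a rank-1
tensor are classified, the Jacobian matrix is shown to be invertible
separately for $m>2$ and $m=2$ (the latter by a lemma on singular
$M$-matrices), and its sign is found by a further computation. These steps
become Lemma~\ref{lem:scale}(ii).

\item \textit{Convergence.} The arguments of \cite{KLL} treat isolated limits,
weakly symmetric tensors and H-eigenpairs separately. They quote two
finiteness theorems for tensor spectra and the Perron--Frobenius theorem for
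tensors. Lemma~\ref{lem:curve} gives convergence in all these cases, and in
the case left open, from B\'ezout's bound. No result on tensor spectra is
assumed.

\item \textit{The count.} In \cite{KLL}, the degree is obtained from the
homotopy invariance theorem. Another standard route to parity is the
Lefschetz--Hopf formula on a simplex, used for example by Adly \cite{Adly} for
Pareto eigenvalues of matrices. We invoke neither theorem. By
\eqref{eq:slice}, the points counted in the definition of the degree are
already ends of the curves under study.
\end{itemize}

\section{Conclusions}

A division by $(1-t)g(\bx)$ turns the linear homotopy of \cite{KLL} into the
system \eqref{eq:G}. For almost every $\bc>0$ in the Z-case, and every $\bc>0$
in the H-case, its nonnegative solutions form a $1$-manifold with one boundary
point. Following the arc from that point yields a nonnegative eigenpair.
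Counting ends yields the degree of $F_{\rm Z}$ for irreducible tensors and,
when their positive Z-eigenpairs are isolated, the parity theorem.

Kuo, Lin and Liu also asked how the norm of the starting vector should be
chosen. Replacing $\bc$ by $\alpha\bc$, with $\alpha>0$, only multiplies $\mu$
and $\sigma$ by $\alpha$ on $C$. The path of eigenvectors and the eigenpair
reached therefore depend on the starting tensor only through the direction of
$\bc$. We do not determine which norm makes numerical path following cheapest.

\end{document}
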